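# On the Price of Stability for Spectral Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A Laplacian positional encoding should change little when the graph is perturbed, and it should tell different graphs apart. Huang et al. (2024) introduced Stable and Expressive Positional Encodings (SPE) and proved a guarantee of each kind. We determine how well the two can hold together. On graphs with $n$ nodes and maximum degree $\Delta\ge3$, attaining the full distinguishing power of spectral invariant networks with unit margin requires a stability constant of $\Delta^{\Theta(n)}$, and this order is achieved. The lower bound covers SPE with arbitrary filters, any number of eigenvectors and channels, and a 2-IGN of any depth. It assumes nothing about the regularity of individual layers. We also determine the benefit of layers that multiply pair features, such as the row-wise GIN used to implement SPE. At bounded degree, allowing products of $R=o(n/\log n)$ factors lowers the optimal constant to $2^{\Theta(n/R)}$. The hard instances are a decorated band and its Möbius twist. Their spectra differ, yet they are exponentially close to two weighted graphs that these networks cannot distinguish at all.

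## 1 Introduction

Laplacian eigenvectors are a standard source of positional information for graph neural networks and graph transformers. They are defined only up to a change of basis in each eigenspace, so architectures such as BasisNet (Lim et al., 2023) and EPNN (Zhang et al., 2024) process the eigenspace projections instead.

Projections can jump when two eigenvalues meet. To obtain *stability*, Huang et al. (2024) replace the hard partition of the spectrum into eigenspaces by Lipschitz filters. They prove that the resulting encoding, SPE, is Hölder continuous in the Laplacian, and they deduce an out-of-distribution generalization bound. They also prove that SPE can simulate BasisNet. Qualitatively, then, stability costs no expressive power.

The quantitative cost is left open. The simulation uses filters whose slope is the inverse of the smallest eigenvalue gap, and that slope enters the stability and generalization bounds. The experiments in their Section 5.3 suggest a trade-off. It was not known whether better filters, or a better network after them, could keep the stability constant polynomial in the size of the graph.

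**Main contributions.** We show that the cost is exponential, and we find the order of the exponent.

- We construct connected graphs with different spectra that a spectral invariant network can separate with unit margin only if its stability constant is $\Delta^{\Omega(n)}$. For $\Delta=3$, one graph is planar and the other is not, and they already differ in their $O(1)$ smallest eigenvalues.
- We prove a matching upper bound of $\Delta^{O(n)}$, attained by one encoding on all graphs simultaneously. The price of stability is thus $2^{\Theta(n)}$ at bounded degree and $2^{\Theta(n\log n)}$ in general.
- We extend both bounds to networks that multiply pair features. At bounded degree, a polynomial stability constant is possible exactly when products of $\Omega(n/\log n)$ factors are allowed.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\{\!\{\cdot\}\!\}$ for multisets. Logarithms are natural, and $P$ ranges over permutation matrices.

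**Graphs and Laplacians.** A weighted graph $W$ on $n$ nodes has a symmetric nonnegative adjacency matrix $A$ with zero diagonal and positive degrees $d_u$. Put $D=\mathrm{diag}(d_u)$, $N=D^{-1/2}AD^{-1/2}$ and $L=I-N$. Let $\mathcal G(n,\Delta)$ be the set of unweighted graphs on these nodes with all degrees in $[1,\Delta]$.

**Spectral measures.** Let $\Pi_\lambda$ project onto the $\lambda$-eigenspace of $L$. The spectral measure $\mu_{uv}$ is the signed measure with mass $\Pi_\lambda(u,v)$ at each eigenvalue $\lambda$. It determines $f(L)_{uv}=\int f\,d\mu_{uv}$ for every $f$, in particular $L_{uv}$ and whether $u=v$. The measure $\sum_u\mu_{uu}$ records the spectrum with multiplicities.

**Stability.** An encoding $Z$ maps weighted graphs equivariantly to $\mathbb R^{n\times p}$, for any $p$. Following Huang et al. (2024, Definition 3.1), $Z$ is *$(C,\alpha)$-stable* if
$$\|Z(W)-P_*Z(W')\|_F\le C\,\|L_W-P_*L_{W'}P_*^\top\|_F^{\alpha}$$
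for all $W,W'$, where $P_*$ minimizes the right side. We compare outputs by $\mathrm{dist}(Z,Z')=\min_P\|Z-PZ'\|_F$. Stability implies
$$\mathrm{dist}(Z(W),Z(W'))\le C\|L_W-L_{W'}\|_F^\alpha .$$
Weighted graphs are needed here, since every function on a finite set is Lipschitz (Geisler et al., 2024).

**SPE.** Given the $d$ smallest eigenvalues $\boldsymbol\lambda$ and their eigenvectors $V$, SPE outputs
$$\rho\big(V\mathrm{diag}(\phi_1(\boldsymbol\lambda))V^\top,\dots,V\mathrm{diag}(\phi_m(\boldsymbol\lambda))V^\top\big),$$
where $\rho$ and the $\phi_i$ are permutation equivariant.

## 3 An Exponential Price for Stability

We first define a class of encodings that contains SPE and its relatives. We then state the bounds, describe the example behind them, and give a consequence for generalization. All proofs are in Appendix A.

### 3.1 Spectral encodings and their reach

A *pair feature* $X$ assigns a value $X_W(u,v)$, in an arbitrary set, to each ordered pair of nodes of each weighted graph. We measure an architecture only by how many pair features it chains together.

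**Definition 3.1 (Reach).** Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be the smallest classes of pair features with the following properties.

- **(F1)** The features $\mu_{uv}$ and $A_{uv}$ belong to $\mathcal F_1$.
- **(F2)** Each $\mathcal F_r$ is closed under arbitrary entrywise functions of finitely many features. If it contains $X$, it contains the features that map $(u,v)$ to $X(v,u)$, to $X(u,u)$, and to $\{\!\{X(u,w)\}\!\}_w$.
- **(F3)** If $X\in\mathcal F_r$ and $Y\in\mathcal F_{r'}$, then $(u,v)\mapsto\{\!\{(X(u,w),Y(w,v))\}\!\}_w$ belongs to $\mathcal F_{r+r'}$.

An encoding has *reach $R$* if, for some $X\in\mathcal F_R$, its $u$-th row equals $X_W(u,u)$ whenever $L_W$ has simple spectrum.

The last clause lets truncated encodings break ties at $\lambda_d=\lambda_{d+1}$ in any way. Rule (F2) covers 2-IGN layers (Maron et al., 2019a), as well as message passing and attention on node features. This gives the following values.

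| Architecture, followed by any node-level GNN or transformer | Reach |
|---|---|
| SPE or BasisNet with 2-IGNs of any depth; EPNN of any depth | $1$ |
| SPE as implemented, with a $T$-layer GIN on each row | $T+1$ |
| SPE with a $T$-layer PPGN (Maron et al., 2019b) as $\rho$ | $2^T$ |

Write $G\sim H$ if $\{\!\{X_G(u,u)\}\!\}_u=\{\!\{X_H(u,u)\}\!\}_u$ for all $X\in\mathcal F_1$. Thus $G\not\sim H$ means that some spectral invariant network, stable or not, distinguishes the two graphs.

**Definition 3.2 (Price of stability).** Let $C^*(n,\Delta,R)$ be the infimum of all $C$ for which some $(C,1)$-stable encoding $Z$ of reach $R$ satisfies
$$\mathrm{dist}(Z(G),Z(H))\ge1\quad\text{for all }G,H\in\mathcal G(n,\Delta)\text{ with }G\not\sim H.$$

Fixing the margin prevents an encoding from improving its constant by rescaling.

### 3.2 Matching lower and upper bounds

**Theorem 3.1 (Price of stability).** There is an absolute constant $c>0$ such that, for $3\le\Delta<n$ and $1\le R\le cn/\log n$,
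$$\tfrac12\,\Delta^{cn/R}\ \le\ C^*(n,\Delta,R)\ \le\ \min\big\{10\,(7\Delta)^{4n},\ 8\Delta k\,(\Delta!)^k\big\},\qquad k=\lceil 2n/R\rceil .$$
The upper bound holds for every $R\ge1$.

For fixed $R$, this gives $\log C^*=\Theta(n\log\Delta)$, uniformly in $\Delta$. For fixed $\Delta$, it gives
$$R\cdot\log C^*=\Theta(n)$$
throughout the stated range.

The exponential cost comes from the architecture. With no restriction on reach, the constant $8\Delta$ suffices to separate all non-isomorphic graphs in $\mathcal G(n,\Delta)$ (Remark A.1).

### 3.3 A twist that stable encodings cannot see

The lower bound comes from a single pair of graphs.

**Theorem 3.2 (Hard pair).** Let $n,\Delta,R$ be as in Theorem 3.1, and put $\varepsilon=\Delta^{-cn/R}$. There are connected graphs $G,H\in\mathcal G(n,\Delta)$ and weighted graphs $G',H'$ with simple spectrum such that:

1. $L_G$ and $L_H$ have different spectra;
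2. $\|L_G-L_{G'}\|_F\le\varepsilon$ and $\|L_H-L_{H'}\|_F\le\varepsilon$;
3. $Z(G')=Z(H')$ for every encoding $Z$ of reach $R$.

By the triangle inequality, every $(C,\alpha)$-stable encoding of reach $R$ satisfies
$$\mathrm{dist}(Z(G),Z(H))\le 2C\varepsilon^\alpha. \tag{1}$$
Hence no fixed Hölder exponent avoids an exponential constant.

This argument uses stability only at $G$ and $H$, so it also applies to guarantees whose constants depend on the eigengap of the input. Theorem 3.1 of Huang et al. has the form $C_1t^{1/2}+C_2t$, where $t$ is the size of the perturbation. If an SPE of reach $R$ separates $G$ from $H$ with unit margin, any bound of this form that is valid at both graphs has $C_1+C_2\ge\frac12\varepsilon^{-1/2}$.

The graph $G$ is a closed band made of $2R+1$ identical segments, and $H$ is the same band closed with a half twist. The twist affects only eigenvectors that take opposite values on the two rims. We decorate each segment so that such an eigenvector, whatever its eigenvalue, decays exponentially somewhere inside the segment.

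Decay alone does not suffice, since discontinuous layers can read arbitrarily small entries. The main step makes the decay exact: after an exponentially small change of weights, each of these eigenvectors is supported on two adjacent segments. Products of $R$ pair features are then too short to detect how the band is closed.

Using few eigenvalues does not remove the difficulty.

**Proposition 3.1.** For $\Delta=3$, the graph $G$ is planar and $H$ is not. Moreover, for some $i=O(R)$, the $i$-th smallest eigenvalues of $L_G$ and $L_H$ differ.

### 3.4 From the hard pair to out-of-distribution error

Huang et al. (2024, Proposition 3.1) bound the gap between source and target error in terms of the 1-Wasserstein distance with cost $\min_P\|L-PL'P^\top\|_F$. The hard pair shows that an exponentially small shift can produce a constant gap, even for a well-conditioned task.

**Proposition 3.2.** Let $\Delta=3$ and let $\varepsilon$ be as in Theorem 3.2. There are source and target distributions at Wasserstein distance at most $\varepsilon$, and a $3$-Lipschitz label function with values in $[0,1]$, with the following property. Among invariant readouts of encodings of reach $R$, some have zero source error, while all have mean absolute target error at least $\frac12-3\varepsilon$.

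## 4 Related Works

**Stable positional encodings.** Wang et al. (2022) show that raw eigenvectors have sensitivity inversely proportional to an eigengap. They, Huang et al. (2024), Geisler et al. (2024) and Kanatsoulis et al. (2025) prove upper bounds for particular stable encodings. Bechler-Speicher et al. (2026) give a polynomial conditioning lower bound for one-layer transformers that decode edges from Laplacian tokens. We know of no earlier superpolynomial lower bound on the stability constant needed to attain spectral expressivity.

**Expressivity of spectral networks.** Zhang et al. (2024), Black et al. (2024) and Gai et al. (2025) study which graphs these networks distinguish, without regard to margins. Flora et al. (2026) study truncation. Definition 3.1 is in the style of the tensor languages of Geerts and Reutter (2022).

The closest construction is that of Hordan et al. (2025), who give inputs with simple spectrum that EPNN cannot distinguish. Each of their eigenvectors vanishes on one of three blocks, the pattern that our odd eigenvectors have when $R=1$. Hordan et al. (2026) and Maehara (2026) extend such incompleteness to stronger tests. Those results concern pairs that are indistinguishable with or without stability. Theorem 3.2 places such a pair exponentially close to unweighted graphs that are distinguishable, and so measures the loss caused by stability itself.

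**Tools from spectral graph theory.** Hiding a twist goes back to Cai et al. (1992), and we use the even–odd splitting familiar from 2-lifts (Bilu and Linial, 2006). The insensitivity of an insulating ring to its boundary condition is an idea of Kohn (1964). Schenker and Aizenman (2000) create spectral gaps by decorating graphs, and Kollár and Sarnak (2021) cover $[-3,3)$ by gaps of cubic families. Our grouping of eigenvalues follows the stability proof of Huang et al. Our upper bounds use integrality, as Godsil and Smith (2017) do to separate non-cospectral vertices.

## 5 Conclusion

A stable encoding can keep all the distinguishing power of spectral invariant networks, but only with a stability constant of $\Delta^{\Theta(n)}$. No choice of filters improves this order. At bounded degree, multiplying pair features divides the exponent by the reach.

These are asymptotic worst-case results. The constant $c$ is not optimized and is too small to say anything about graphs of molecular size. The upper bounds control stability and not network size. When $\Delta$ and $R$ both grow, our bounds do not match, and the order of $\log C^*$ remains open.

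## A Deferred Proofs

**Basic conventions.** We take $c=10^{-7}$. For $n,\Delta,R$ as in Theorem 3.2, put
$$q=2R+1,\qquad \ell=\lfloor n/(20q)\rfloor .$$
The hypothesis $1\le R\le cn/\log n$ gives $n\ge10^7$, $q\ell\ge n/40$, and
$$\ell\ \ge\ \frac{n}{120R}\ \ge\ 8\cdot10^4\log n. \tag{2}$$

### A.1 Proof of Theorem 3.2

**Step 1: the graphs.** Every node is either a *hub* or a member of a *pair* $x=\{x^+,x^-\}$. To *link* pairs $x,y$ is to add the edges $x^+y^+$ and $x^-y^-$. To *attach* a hub to $x$ is to join it to both $x^+$ and $x^-$.

A *stretch* is a sequence of $\ell$ pairs, called *sites*, with consecutive sites linked. All sites $x$ of a stretch carry the same type of decoration, chosen from the table. The last column is used in Step 3.

| Type | Decoration of $x$ | $t(E)$ |
|---|---|---|
| 1 | a new hub attached to $x$ | $3E$ |
| 2 | a new pair $y$ linked to $x$ | $3E-1/E$ |
| 3 | new pairs $y,z$, links $xy$ and $yz$, and a new hub attached to $z$ | $3E+2E/(1-4E^2)$ |
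| 4 | new pairs $y,z$, links $xy$ and $yz$ | $3E+E/(1-2E^2)$ |
| 5 | $\kappa-2$ shared hubs attached to $x$ | $\kappa E$ |

A *segment* consists of stretches linked end to end, and we use $q$ identical segments. There are two designs.

- **Small degree, $\Delta<2^{18}$.** A segment has one stretch of each of the types 1 to 4. This uses $20q\ell$ nodes in total. Put $\theta=1.02$.
- **Large degree, $\Delta\ge2^{18}$.** A segment has one stretch of type 2 and one of type 5, with $\kappa=\min\{\lfloor\Delta/2\rfloor,q\ell\}\ge\Delta/40\ge2^{12}$. Index the sites of type 5 by $\mathbb Z_{q\ell}$, and create $q\ell$ hubs indexed in the same way. Attach hubs $i,\dots,i+\kappa-3$ to site $i$. This uses $7q\ell$ nodes. Put $\theta=\sqrt\kappa/8\ge\kappa^{1/4}\ge\Delta^{1/8}$.

Bring the number of nodes to $n$ by hanging a path of further hubs from one existing hub.

Index the segments by $\mathbb Z_q$, and link the last site of segment $i$ to the first site of segment $i+1$. This is $G$. Call the link $xy$ between segments $q-1$ and $0$ the *seam*. The graph $H$ is obtained by replacing its two edges with $x^+y^-$ and $x^-y^+$.

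Both graphs are connected. Nodes of sites have degree $3$, or $\kappa$ in type 5. Hubs have degree at most $3$ in the first design and at most $2\kappa-3$ in the second. Hence $G,H\in\mathcal G(n,\Delta)$.

In both designs, $\theta\ge\max\{1.02,\Delta^{1/1000}\}$. Put $\delta=\theta^{-\ell/9}$. By (2),
$$\delta\le n^{-10},\qquad \sqrt\delta\le\Delta^{-\ell/18000}\le\varepsilon. \tag{3}$$

**Step 2: the spectra differ.** Write $N_+=N_G$ and $N_-=N_H$. Let $\tau$ swap the nodes of every pair and fix the hubs. It is an automorphism of both graphs, so $N_\pm$ preserve the spaces of vectors that are even or odd under $\tau$. On even vectors, $N_+$ and $N_-$ coincide.

The odd vectors are the image of the isometry $Ue_x=(e_{x^+}-e_{x^-})/\sqrt2$, and they vanish on hubs. Let $M_\sigma=U^\top N_\sigma U$ for $\sigma=\pm1$. Then
$$M_\sigma=I_q\otimes B+\omega\big(S_\sigma\otimes ba^\top+S_\sigma^\top\otimes ab^\top\big),\qquad S_\sigma=\sum_{i=0}^{q-2}e_ie_{i+1}^\top+\sigma\,e_{q-1}e_0^\top. \tag{4}$$
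Here $B$ is indexed by the pairs of one segment, with $B_{xy}=(d_xd_y)^{-1/2}$ for linked pairs and zero otherwise. Degrees are taken in $G$. The vectors $a,b$ are the coordinate vectors of the first and last sites, and $0<\omega\le1$.

Let $\nu_\sigma$ be the largest eigenvalue of $M_\sigma$, and let $\psi$ be a unit eigenvector of $M_-$ for $\nu_-$. Then
$$\nu_-=\psi^\top M_-\psi\le|\psi|^\top M_+|\psi|\le\nu_+ .$$
Suppose equality holds throughout. Since $M_+$ is nonnegative and irreducible, $|\psi|$ is its Perron vector and has no zero entry. Then $\psi$ must keep its sign along every link other than the seam, and change sign along the seam. This is impossible, because the seam lies on a cycle of links.

Hence $\nu_-<\nu_+$. The even parts coincide, so part 1 follows.

**Step 3: every eigenvalue is blocked by some stretch.**

**Lemma A.1.** Let $\mathcal I$ be a set of eigenvalues of $B$ of diameter at most $1/n$. There are two consecutive sites at which every unit eigenvector of $B$ with eigenvalue in $\mathcal I$ has absolute value at most $\delta^3$.

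*Proof.* Let $B\psi=E\psi$ with $\|\psi\|=1$, and put $f_x=\psi_x/\sqrt{d_x}$. Then $Ed_xf_x$ is the sum of $f$ over the pairs of the segment linked to $x$. On the decoration of a site $x$, these equations read:

- type 2: $Ef_y=f_x$;
- type 3: $2Ef_z=f_y$ and $2Ef_y=f_x+f_z$;
- type 4: $Ef_z=f_y$ and $2Ef_y=f_x+f_z$.

Number the sites of a stretch $1,\dots,\ell$. They have equal degrees, so eliminating the decorations gives
$$\psi_{j-1}+\psi_{j+1}=t(E)\,\psi_j\qquad(1<j<\ell), \tag{5}$$
with $t$ as in the table, for all nonzero $E$ in the ranges below. In type 2 with $E=0$, the vector $\psi$ vanishes on all sites of the stretch, and we read $|t(0)|=\infty$.

In the small-degree design, $|t(E)|\ge2.04=2\theta$ on the following ranges. On each range $|t|$ is monotone in $|E|$, so only one endpoint needs checking.

| Type | Range of $\lvert E\rvert$ | Minimum attained at | Lower bound |
|---|---|---|---|
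| 2 | $[0,0.33]$ | $0.33$ | $2.04$ |
| 3 | $[0.32,0.49]$ | $0.32$ | $2.04$ |
| 4 | $[0.48,0.70]$ | $0.48$ | $2.33$ |
| 1 | $[0.69,\infty)$ | $0.69$ | $2.07$ |

In the large-degree design, type 2 has $|t(E)|\ge\sqrt\kappa/2-6/\sqrt\kappa\ge2\theta$ for $|E|\le2/\sqrt\kappa$. Type 5 has $|t(E)|\ge\sqrt\kappa\ge2\theta$ for $|E|\ge1/\sqrt\kappa$.

In both designs, consecutive ranges overlap in length at least $1/n$. So a single stretch has $|t(E)|\ge2\theta$ for all $E\in\mathcal I$. On that stretch, (5) gives
$$|\psi_j|\le\theta^{-1}\max\{|\psi_{j-1}|,|\psi_{j+1}|\}.$$
By induction on $h$, we have $|\psi_j|\le\theta^{-h}$ whenever $\min\{j-1,\ell-j\}\ge h$. At sites $\lfloor\ell/2\rfloor$ and $\lfloor\ell/2\rfloor+1$, this gives $|\psi_j|\le\theta^{-\ell/3}=\delta^3$. ∎

**Step 4: the two ends of a segment can be decoupled exactly.**

**Lemma A.2.** There are a symmetric matrix $B'$, a $B'$-invariant subspace $\mathcal S$, and vectors $a'\in\mathcal S$, $b'\in\mathcal S^\perp$ of norm at most $1$, such that
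$$\|B-B'\|,\ \|a-a'\|,\ \|b-b'\|\ \le\ n\delta .$$

*Proof.* Split the sorted eigenvalues of $B$ into clusters at every gap larger than $\delta$. Each cluster has diameter at most $n\delta\le1/n$. Define $B'$ by replacing each eigenvalue with the smallest one in its cluster.

Fix a cluster, with spectral projection $\Pi$, and take the two sites given by Lemma A.1. Removing their link cuts the pairs of the segment into two parts. Let $\chi$ be the coordinate projection onto the part containing the first site of the segment. Then $\chi a=a$ and $\chi b=0$.

The matrix $B\chi-\chi B$ has only two nonzero entries. Both lie on the removed link and have absolute value at most $1$. For a unit eigenvector $\psi$ with eigenvalue $E$ in the cluster, it follows that
$$\|(B-E)\chi\psi\|=\|(B\chi-\chi B)\psi\|\le\sqrt2\,\delta^3 .$$
Eigenvalues outside the cluster are farther than $\delta$ from $E$, so $\|(I-\Pi)\chi\psi\|\le\sqrt2\,\delta^2$. Summing squares over an eigenbasis of the cluster gives $\|(I-\Pi)\chi\Pi\|\le\sqrt{2n}\,\delta^2$. Since $\chi\Pi-\Pi\chi=(I-\Pi)\chi\Pi-\Pi\chi(I-\Pi)$,
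$$|\langle\Pi a,\Pi b\rangle|=|a^\top(\chi\Pi-\Pi\chi)b|\le2\sqrt{2n}\,\delta^2\le n\delta^2 .$$

Project the shorter of $\Pi a,\Pi b$ onto the orthogonal complement of the longer. This moves it by at most $|\langle\Pi a,\Pi b\rangle|^{1/2}\le\sqrt n\,\delta$ and does not increase its norm. We obtain orthogonal vectors $a_\Pi,b_\Pi$ in the range of $\Pi$.

Let $a'=\sum_\Pi a_\Pi$ and $b'=\sum_\Pi b_\Pi$, and let $\mathcal S$ be the span of the $a_\Pi$. The matrix $B'$ is scalar on the range of each $\Pi$, so $\mathcal S$ is invariant. There are at most $n$ such ranges and they are mutually orthogonal, which gives the remaining claims. ∎

**Step 5: the weighted graphs.** Define $M'_\sigma$ by (4) with $B',a',b'$ in place of $B,a,b$. Since $\|S_\sigma\|=1$, we have $\|M'_\sigma-M_\sigma\|\le5n\delta$. The subspaces
$$\mathcal W_i=(e_i\otimes\mathcal S^\perp)\oplus(e_{i+1}\otimes\mathcal S),\qquad i\in\mathbb Z_q,$$
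form an orthogonal decomposition invariant under $M'_\pm$. Moreover $M'_-=QM'_+Q$, where $Q$ negates $e_0\otimes\mathcal S$ and fixes its orthogonal complement.

Choose an orthonormal eigenbasis of $M'_+$ with each vector in some $\mathcal W_i$. It has the following property.

> **(★)** Each basis vector $\psi$ is supported on two segments $i,i+1$. If $i\ne q-1$, then $Q\psi=\psi$. If $i=q-1$, then $Q\psi$ is $\psi$ with its entries on segment $0$ negated.

Keeping this basis, lower each eigenvalue by an amount in $[5n\delta,6n\delta]$ so that the eigenvalues become distinct. Call the result $\widetilde M_+$, and put $\widetilde M_-=Q\widetilde M_+Q$. The matrices $F_\sigma=\widetilde M_\sigma-M_\sigma$ are negative semidefinite and have norm at most $\eta=11n\delta$. By (★), they have the same diagonal.

We next correct negative entries and loops without changing the odd part. Let $\Gamma$ be a symmetric $n\times n$ matrix whose entry $\Gamma_{uv}$ depends only on the $\tau$-orbits of $u$ and $v$, with:

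- $\Gamma_{uu}=0$ for a hub $u$;
- $\Gamma_{uv}=-\frac12(F_\pm)_{xx}$ for $u,v$ in the same pair $x$, including $u=v$;
- $\Gamma_{uv}\in(\eta,2\eta)$ for $u,v$ in different orbits.

Put
$$\widetilde N_\sigma=N_\sigma+UF_\sigma U^\top+\Gamma .$$
This matrix has zero diagonal. Its entry at $(x^+,x^-)$ is $-(F_\sigma)_{xx}\ge0$, and its entries between different orbits are positive. It acts as $\widetilde M_\sigma$ on odd vectors, and its action on even vectors does not depend on $\sigma$. In particular, $\widetilde N_+$ and $\widetilde N_-$ are cospectral.

We can choose $\Gamma$ so that their spectrum is simple. In the basis of normalized orbit indicators, the even part has a fixed diagonal, while its off-diagonal entries range over an open set. The discriminant of the characteristic polynomial of $\widetilde N_+$ is a polynomial in these entries. It is not identically zero: take the off-diagonal part to be a large multiple of a symmetric matrix with zero diagonal and distinct nonzero eigenvalues, which exists by the Schur–Horn theorem. So the discriminant is nonzero somewhere in the open set.

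Let $\varrho$ be the common spectral radius. The positive unit Perron vector $\pi$ of $\widetilde N_+$ is unique, hence even, and is therefore also the Perron vector of $\widetilde N_-$. Define $G'$ and $H'$ by the adjacency matrices
$$\mathrm{diag}(\pi)\,(\widetilde N_\pm/\varrho)\,\mathrm{diag}(\pi).$$
Their degrees are $\pi_u^2$, so their normalized adjacency matrices are $\widetilde N_\pm/\varrho$.

Entrywise bounds give $\|\widetilde N_\sigma-N_\sigma\|_F\le3n\eta$, and hence $|\varrho-1|\le3n\eta$. Since $\|\widetilde N_\sigma/\varrho\|_F\le\sqrt n$, (3) yields
$$\|\widetilde N_\sigma/\varrho-N_\sigma\|_F\le3n\eta(1+\sqrt n)\le n^5\delta\le\sqrt\delta\le\varepsilon .$$
This proves part 2.

**Step 6: the weighted graphs are indistinguishable.** For non-hub nodes $u,v$, consider the shortest path between their segments in the odd cycle $\mathbb Z_q$. Let $\partial(u,v)$ be its length. Let $s(u,v)=1$ if it uses the edge $\{q-1,0\}$, and $s(u,v)=0$ otherwise. If $u$ or $v$ is a hub, put $\partial(u,v)=\infty$ and $s(u,v)=0$. Both functions are symmetric and depend only on orbits.

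**Lemma A.3.** For $r\le R$, every $X\in\mathcal F_r$ satisfies:

- **(i)** $X_{G'}(\tau u,\tau v)=X_{G'}(u,v)$;
- **(ii)** $X_{G'}(u,\tau v)=X_{G'}(u,v)$ whenever $\partial(u,v)>r$;
- **(iii)** $X_{H'}(u,v)=X_{G'}(u,\tau^{s(u,v)}v)$.

*Proof.* Property (i) holds because $\tau$ is an automorphism of $G'$. We prove (ii) and (iii) by induction over Definition 3.1.

*Rule (F1).* Split $\mu_{uv}$ into the contributions of even and odd eigenvectors. The even contribution is the same in $G'$ and $H'$, and it is unchanged by $v\mapsto\tau v$. The odd contribution changes sign under $v\mapsto\tau v$. By (★), it vanishes when $\partial(u,v)>1$, and passing from $G'$ to $H'$ multiplies it by $(-1)^{s(u,v)}$. This proves (ii) and (iii) for $\mu$. They follow for $A_{uv}=\pi_u\pi_v\int(1-\lambda)\,d\mu_{uv}$ because $\pi$ is even.

*Rule (F2).* Entrywise functions preserve both properties. Transposition does so by (i). The other two operations produce features that do not depend on $v$. These agree in $G'$ and $H'$, because $s(u,u)=0$ and $w\mapsto\tau^{s(u,w)}w$ is a bijection.

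*Rule (F3).* Let $X\in\mathcal F_r$ and $Y\in\mathcal F_{r'}$ with $r+r'\le R$, and fix $u,v$. For an orbit $O$, put
$$T^O_W(u,v)=\{\!\{(X_W(u,w),Y_W(w,v))\}\!\}_{w\in O}.$$
The new feature is the union of these multisets, so it suffices to prove (ii) and (iii) for each $T^O$. Apply (iii) to $X$ and $Y$, reindex by $w\mapsto\tau^{s(u,O)}w$, and use (i). This gives
$$T^O_{H'}(u,v)=T^O_{G'}\big(u,\tau^{s(u,O)+s(O,v)}v\big). \tag{6}$$

Suppose first that $\partial(O,v)>r'$ or $\partial(u,O)>r$. Then $T^O_{G'}(u,\tau v)=T^O_{G'}(u,v)$. In the first case, this is (ii) for $Y$. In the second, (ii) for $X$ and (i) for $Y$ give
$$(X_{G'}(u,w),Y_{G'}(w,\tau v))=(X_{G'}(u,\tau w),Y_{G'}(\tau w,v)),$$
and we reindex by $\tau$. So (ii) holds, the exponent in (6) is irrelevant, and (iii) holds too.

Otherwise $\partial(u,v)\le r+r'$, and (ii) is vacuous. The three shortest paths between the segments of $u$, $O$ and $v$ form a closed walk of length at most $2R<q$. This walk misses an edge of the cycle $\mathbb Z_q$, so it uses every edge an even number of times. Hence $s(u,O)+s(O,v)\equiv s(u,v)\pmod2$, and (6) is (iii). ∎

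Taking $u=v$ in (iii) gives $X_{G'}(u,u)=X_{H'}(u,u)$ for all $X\in\mathcal F_R$. Both graphs have simple spectrum, so part 3 follows. This completes the proof of Theorem 3.2. ∎

### A.2 Proof of Theorem 3.1

**Lower bound.** The spectrum is a feature in $\mathcal F_1$, so the graphs of Theorem 3.2 satisfy $G\not\sim H$. Inequality (1) with $\alpha=1$ gives $C^*\ge1/(2\varepsilon)$.

**Upper bounds.** Both rest on recovering the exact spectral measures of an unweighted graph from a perturbed input.

**Lemma A.4.** Let $0<\xi\le1/(4\Delta)$. Suppose $Y\in\mathcal F_R$ satisfies $Y_W(u,v)=\mu^G_{uv}$ whenever $G\in\mathcal G(n,\Delta)$ and $\|L_W-L_G\|_F\le\xi$. Then $C^*(n,\Delta,R)\le2/\xi$.

*Proof.* Let $\widehat W$ be the unweighted graph whose edges are the $uv$ with $(N_W)_{uv}>1/(2\Delta)$. Nonzero entries of $N_G$ are at least $1/\Delta$, so $\|L_W-L_G\|_F\le\xi$ implies $\widehat W=G$. In particular, these balls are disjoint.

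Give each $\sim$-class $[G]$ its own coordinate vector $e_{[G]}$, and define
$$Z(W)=\sum_{G\in\mathcal G(n,\Delta)}\max\Big\{0,\,1-\frac{\|L_W-L_G\|_F}{\xi}\Big\}\,\frac{\mathbf 1e_{[G]}^\top}{\sqrt n}. \tag{7}$$
Each term is $(1/\xi)$-Lipschitz in $L_W$, and at most one is nonzero at any input. So $Z$ is $(2/\xi)$-Lipschitz. Being equivariant, it is $(2/\xi,1)$-stable. Inequivalent graphs receive encodings at distance $\sqrt2$.

It remains to check the reach. Rule (F2) computes the edges and degrees of $\widehat W$, tests whether $\widehat W\in\mathcal G(n,\Delta)$, and if so computes $\|L_W-L_{\widehat W}\|_F$. This gives the scalar coefficient in (7).

Since $\mathcal G(n,\Delta)$ is finite, finitely many pooled features in $\mathcal F_1$ determine $[G]$. They are built from $\mu$ and $A$ by (F2) alone. Substitute $Y$ for $\mu$, and the adjacency matrix of $\widehat W$ for $A$. The resulting features lie in $\mathcal F_R$ and determine $[\widehat W]$ whenever the coefficient is nonzero. ∎

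**Remark A.1.** With isomorphism classes and $\xi=1/(4\Delta)$, formula (7) gives the unrestricted $(8\Delta,1)$-stable encoding mentioned in Section 3.2.

*The bound $10(7\Delta)^{4n}$.* For $z\in[2,6]$, the measure $\mu=\mu_{uv}$ determines
$$g_\mu(z)=\int\frac{d\mu(\lambda)}{z-1+\lambda}=\big[(zI-N)^{-1}\big]_{uv}=\sqrt{d_ud_v}\,\big[(zD-A)^{-1}\big]_{uv}.$$
Conversely, this rational function determines $\mu$ through its poles and residues. The Neumann series gives $0\le g_\mu\le1$.

For a graph in $\mathcal G(n,\Delta)$, Cramer's rule shows that $g_\mu^2$ is an integer polynomial divided by $\det(zD-A)^2$. Also, $0<\det(zD-A)\le(7\Delta)^n$ on $[2,6]$.

Let $\mu\ne\tilde\mu$ be spectral measures of two graphs in $\mathcal G(n,\Delta)$, possibly the same graph. Since $g_\mu$ and $g_{\tilde\mu}$ are distinct and nonnegative,
$$g_\mu^2-g_{\tilde\mu}^2=\frac{h(z)}{\det(zD-A)^2\det(z\tilde D-\tilde A)^2}$$
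for a nonzero integer polynomial $h$. By Chebyshev's theorem, a monic polynomial of positive degree has maximum modulus at least $2$ on an interval of length $4$. Hence $\max_{[2,6]}|h|\ge1$, and
$$\max_{[2,6]}|g_\mu-g_{\tilde\mu}|\ge\tfrac12(7\Delta)^{-4n}.$$

On the other hand, the resolvent identity gives $|g_{\mu^W_{uv}}-g_{\mu^G_{uv}}|\le\|L_W-L_G\|$ on $[2,6]$. Among the finitely many spectral measures arising in $\mathcal G(n,\Delta)$, let $Y_W(u,v)$ be the one whose function $g$ is uniformly closest to $g_{\mu^W_{uv}}$, with ties broken by a fixed order. This is an entrywise function of $\mu^W_{uv}$, so $Y\in\mathcal F_1$. Lemma A.4 applies with $\xi=\frac15(7\Delta)^{-4n}$.

*The bound $8\Delta k(\Delta!)^k$.* Put $\xi=1/(4\Delta k(\Delta!)^k)$, and suppose $\|L_W-L_G\|_F\le\xi$. The degrees $d_u$ of $G$ are obtained from $\widehat W$ by (F2). For $0\le j\le k$,
$$(\Delta!)^j\sqrt{d_v/d_u}\,(N_G^j)_{uv}=\big[(\Delta!\,D_G^{-1}A_G)^j\big]_{uv}$$
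is an integer. Since $\|N_W^j-N_G^j\|\le j\xi$, replacing $N_G$ by $N_W$ changes the left side by at most $1/4$. Rounding therefore recovers $N_G^0,\dots,N_G^k$ exactly, by features in $\mathcal F_1$.

As $Rk\ge2n$, products of $R$ of these matrices give $N_G^j$ for every $j<2n$. By (F3) and (F2), these products are features in $\mathcal F_R$. Their $(u,v)$ entries are the moments $\int(1-\lambda)^j\,d\mu^G_{uv}$.

The difference of two signed measures with at most $n$ atoms each has at most $2n$ atoms. If these $2n$ moments of the difference vanish, the Vandermonde determinant shows that the difference is zero. So an entrywise function recovers $\mu^G_{uv}$ from its moments, and Lemma A.4 applies. ∎

### A.3 Proof of Proposition 3.1

In $G$, the sites form two cycles. Draw them concentrically, with the decorations between them. In $H$, the sites form one cycle on which $x^+$ and $x^-$ are antipodal. Together with three hubs of type 1, this cycle is a subdivision of $K_{3,3}$.

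Let $\lambda_*=1-\nu_+$, and let $i$ be the number of eigenvalues of $L_G$ in $[0,\lambda_*]$. By Step 2, $L_H$ has fewer than $i$ eigenvalues there, so the $i$-th smallest eigenvalues differ. We bound $i$ using the Rayleigh quotient $\mathcal E(f)/\sum_ud_uf_u^2$ of $L_G$, where $\mathcal E(f)$ is the sum of $(f_u-f_v)^2$ over the edges.

On one stretch of type 2, give the two nodes of site $j$ the values $\pm\min\{j-1,\ell-j\}$, and give each leaf the value of its neighbor. Set $f=0$ elsewhere. This function is odd, and $\mathcal E(f)\le2\ell$. At least $\ell/3$ sites have $|f|\ge\ell/4$, so $\sum_ud_uf_u^2\ge\ell^3/6$. Hence $\lambda_*\le12/\ell^2$.

Now walk around a spanning tree of $G$, using each tree edge twice. Cut the walk into at most $\lceil2n/h\rceil$ pieces of at most $h=\lfloor\ell/9\rfloor$ steps. If $f$ vanishes at the start of every piece, Cauchy–Schwarz gives $\sum_uf_u^2\le2h^2\mathcal E(f)$. Every nonzero such $f$ has Rayleigh quotient at least $1/(6h^2)>\lambda_*$. By the Courant–Fischer theorem and (2), $i\le\lceil2n/h\rceil=O(R)$. ∎

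### A.4 Proof of Proposition 3.2

Let the source be uniform on $\{G,H\}$ and the target uniform on $\{G',H'\}$. By Theorem 3.2, their Wasserstein distance is at most $\varepsilon$. Take the $3$-Lipschitz label
$$f(W)=\min\Big\{1,\ 3\min_P\|L_W-PL_GP^\top\|_F\Big\}.$$
Then $f(G)=0$. Since $G$ and $H$ are non-isomorphic and have maximum degree $3$, their Laplacians differ by at least $1/3$ in some entry under every relabeling. So $f(H)=1$.

A function of the spectrum fits both source labels. On the target, $f(H')-f(G')\ge1-6\varepsilon$, while every invariant readout of an encoding of reach $R$ gives $G'$ and $H'$ the same prediction. Its mean absolute error is therefore at least $\frac12-3\varepsilon$. ∎
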